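# Exact Scaled Consensus with Constant Signed Weights: Diameter Time on Fused Stars and a Sharp Quadratic Bound in the Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the fusion of two star networks with $N$ nodes and longest branch $m$, the fastest constant symmetric weights need $\Omega((N+m^2)\log(1/\varepsilon))$ steps to average to accuracy $\varepsilon$. We determine how far the same memoryless, time-invariant iteration can be improved when the weights may be signed and nonsymmetric, and each node multiplies its initial value once by a fixed, possibly negative, constant. If each star has at least two branches, explicit weights give the exact average in $2m$ steps, which is the diameter, with weights and amplification polynomially bounded in $m$. With no bound on magnitudes, the diameter is attained on every star with branches of arbitrary lengths, and every connected undirected network of radius $h$ reaches the exact average within $h(h+3)/2$ steps. The last bound is optimal for every $h$: it is attained by a tree of maximum degree at most five.

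**Keywords:** Fastest distributed consensus, Finite-time consensus, Scaled agreement, Weight optimization, Nilpotent matrices, Continued fractions

## I. INTRODUCTION

The Fastest Distributed Consensus problem of Xiao and Boyd [1] asks for the constant matrix $W$ that makes $x(t+1)=Wx(t)$ converge fastest to the average. Jafarizadeh [2] solved it for the Two Fused Star (TFS) network, in which $n_1\ge2$ branches of length $m_1$ and $n_2\ge2$ branches of length $m_2$ share a central node. Stars with more branch lengths are treated in [3]. Equation (41) of [2] gives the optimal convergence factor as $\cos\theta$, where $\theta$ is the least positive root of

$$n_1\tan(m_1\theta)+n_2\tan(m_2\theta)=2\cot(\theta/2).$$

With $N$ nodes and $m=\max(m_1,m_2)$, this yields $\theta=O(1/m)$ and $\theta^2\le4/(N-1)$. Accuracy $\varepsilon$ therefore takes $\Omega((N+m^2)\log(1/\varepsilon))$ steps, although the diameter is only $2m$.

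Exact averaging in finite time is usually obtained by changing the iteration. Nodes may store and combine past values [4]. Alternatively, the weights may vary in time, and then $2h$ steps suffice on any graph of radius $h$ [5]. Hendrickx et al. [6] gave a graph that needs one step more than its diameter even with time-varying weights. A single constant matrix is known to suffice on special graphs, such as directed de Bruijn graphs [7].

The *scaled agreement algorithm* of Olshevsky and Tsitsiklis [8] leaves the iteration unchanged and only rescales the initial values. They showed that extreme scalings bring the convergence factor arbitrarily close to zero. They also showed that positive scalings bounded by $C$ force $\Omega(N^2C^{-1}\log(1/\varepsilon))$ steps on a path, even if $W$ has negative entries [8, Section 6]. Their model permits negative scalings, but this lower bound does not cover them.

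This work determines what signed scalings can achieve. All results concern exact consensus, with weights chosen by a designer who knows the network.

- On a TFS network the average is reached in exactly $2m$ steps, with polynomially bounded weights and amplification (Theorem 1). The same construction applies to paths with an odd number of nodes, so the lower bound of [8] fails if only the absolute values of the scalings are bounded.
- Some trees of radius $h$ need $h(h+3)/2$ steps (Theorem 2), whereas time-varying weights need $2h$. On other trees the ratio of the time to the diameter is $\Omega(N^{1/4})$ (Theorem 3).
- With unrestricted magnitudes, $h(h+3)/2$ steps suffice on every connected network of radius $h$, and the diameter suffices on every star with branches of arbitrary lengths (Theorem 4).

We know of no earlier exact scheme for general trees in this model, nor of a lower bound superlinear in the radius. Two ingredients have precedents. Nilpotent matrices on balanced trees, and their indices, are studied in [9]. The doubling steps of Section III are a matrix form of the folding lemma for continued fractions [10], and Blattner [11] uses such folds to classify nilpotent tridiagonal matrices with entries in $\{-1,0,1\}$. Averaging requires in addition eigenvectors without zero entries, and general trees require cancellation between subtrees of different shapes.

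Section II fixes the model and notation. Section III treats fused stars and Section IV general networks. Section V compares the weights with those of [2], and Section VI concludes.

## II. PRELIMINARIES

### A. Scaled Consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes, where node $v$ holds a number $\xi_v$. We consider

$$x(0)=S\xi,\qquad x(t+1)=Wx(t),\tag{1}$$

where $S$ is real and diagonal, and $W$ is real with $W_{uv}=0$ for distinct nonadjacent $u,v$. We require $x(t)=(\mathbf 1^T\xi/N)\mathbf 1$ for every $\xi$ and all $t$ from some time on. This forces $S$ to be invertible. With $\pi_v=1/(NS_{vv})$, the requirement becomes

$$W^t=\mathbf 1\pi^T\ \text{ for all large }t,\qquad \pi_v\neq0\ \text{ for all }v.\tag{2}$$

A matrix satisfying (2) is called *deadbeat*. Its *settling time* $\tau(W)$ is the first time from which (2) holds, and $\tau(\mathcal G)$ is the least settling time on $\mathcal G$. Since $W^t$ has a zero entry when $t$ is less than the diameter, $\tau(\mathcal G)$ is at least the diameter.

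A matrix $W$ is deadbeat if and only if $W\mathbf 1=\mathbf 1$, its characteristic polynomial is $\lambda^{N-1}(\lambda-1)$, and its left eigenvector for the eigenvalue 1 has no zero entry. In that case its resolvent is

$$R(\lambda)=(\lambda I-W)^{-1}=\frac{\mathbf 1\pi^T}{\lambda-1}+\sum_{t\ge0}\frac{W^t-\mathbf 1\pi^T}{\lambda^{t+1}}.\tag{3}$$

For a nonzero rational function $f$, let $\omega(f)$ be the order of its pole at $0$, counted negatively if $f$ vanishes there. By (3), $\tau(W)=\max_{u,v}\omega(R_{uv})$.

### B. Matrices on Trees

Let $\mathcal G$ be a tree. A deadbeat $W$ is irreducible, so $W_{uv}W_{vu}\ne0$ on every edge. Summing $\pi^TW=\pi^T$ over one side of an edge gives

$$\pi_uW_{uv}=\pi_vW_{vu}.\tag{4}$$

If $\pi$ were positive, $W$ would be similar to a symmetric matrix, hence diagonalizable, hence equal to $\mathbf 1\pi^T$. So negative scalings are unavoidable on trees with $N\ge3$.

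For a node set $A$, let $\chi(A)$ be the characteristic polynomial of the principal submatrix $W[A]$, with $\chi(\emptyset)=1$. Choose a root $\rho$. Let $\mathcal V_v$ consist of $v$ and its descendants, and let $[\rho,v]$ be the path from $\rho$ to $v$. Write $\bar v$ for the parent of $v$, and put

$$g_v=\chi(\mathcal V_v-v)/\chi(\mathcal V_v),\qquad b_v=W_{v\bar v}W_{\bar vv}.$$

Thus $g_v$ is the $(v,v)$ entry of the resolvent of $W[\mathcal V_v]$. Schur complements give the standard identities

$$1/g_v=\lambda-W_{vv}-\sum_{c\text{ child of }v}b_cg_c,\tag{5}$$

$$R_{v\rho}=g_\rho\prod_{u\in[\rho,v],\,u\ne\rho}W_{u\bar u}\,g_u=\text{const}\cdot\frac{\chi(\mathcal V\setminus[\rho,v])}{\chi(\mathcal V)}.\tag{6}$$

If $\mathcal V_v$ is a path starting at $v$, the three-term recurrence shows that $\chi(\mathcal V_v)$ and $\chi(\mathcal V_v-v)$ are coprime.

## III. FUSED STAR NETWORKS

A *generic star* consists of a central node and at least two path branches of arbitrary lengths. We make each branch nilpotent, and let branches of equal length cancel each other's feedback to the center.

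### A. Folded Branches

For a polynomial $f$ in $1/\lambda$, let $\|f\|$ be the sum of the absolute values of its coefficients.

*Lemma 1.* Let $m\ge1$ and $k=\lfloor\log_2m\rfloor$. There is a symmetric tridiagonal $m\times m$ matrix $P=\lambda M-K$, with $M,K$ rational and $M$ diagonal, such that $\Gamma=P^{-1}$, $X=\Gamma e_1$ and $Y=\Gamma e_m$ satisfy:

(i) The entries of $\Gamma$ are integer polynomials in $1/\lambda$ of degree at most $m$, and $\Gamma_{1m}=\lambda^{-m}$.

(ii) All $X_i(1)$ and $Y_i(1)$ are odd.

(iii) $|M_{ii}|\ge2^{-k}$, $\ |M_{ii}|(\|X_i\|+\|Y_i\|)\le2$, and $\|\Gamma_{ij}\|\le2\cdot4^k$.

*Proof.* For $m=1$ take $P=(\lambda)$. Given $P$ of size $m$, we construct $P'$ of size $2m+\delta$ for $\delta\in\{0,1\}$. A tilde denotes reversal of the order of the indices. Put

$$D=\operatorname{diag}(P/2,\,-\tilde P/2),\qquad z=\tfrac12(e_m;\,-e_1).$$

Then $D^{-1}z=(Y;\tilde Y)$ and $z^TD^{-1}z=0$.

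For $\delta=0$, let $P'=D-zz^T$. For $\delta=1$, insert a new index between the two blocks of $D$, with diagonal entry $\lambda$ and with the rest of its row and column given by $-z$. Both matrices are tridiagonal. The Sherman–Morrison formula in the first case, and block inversion in the second, give

$$\Gamma'=\operatorname{diag}(2\Gamma,\,[0],\,-2\tilde\Gamma)+\lambda^{-\delta}ZZ^T,\qquad Z=(Y;\,[1];\,\tilde Y).$$

The bracketed entries are present only when $\delta=1$. The first and last entries of $Z$ equal $\lambda^{-m}$, which proves (i) and gives

$$X'=(2X;\,[0];\,0)+\lambda^{-m-\delta}Z,\qquad Y'=(0;\,[0];\,-2\tilde X)+\lambda^{-m-\delta}Z.$$

This proves (ii). At an old index, $|M_{ii}|$ is halved and $\|X_i\|+\|Y_i\|$ is at most doubled. At the new index these quantities are $1$ and $2$. Finally, $\|Z_i\|\le2^{k+1}$, so $\|\Gamma'_{ij}\|\le4\cdot4^k+4^{k+1}=2\cdot4^{k+1}$. ∎

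### B. Determination of the Weights

Suppose that every branch length occurs at least twice. Give each branch a number $\sigma\in\{1,-1,2\}$ so that these numbers sum to zero over the branches of each length. This can be done with pairs $(1,-1)$ and, if needed, one triple $(2,-1,-1)$.

Call the center $0$, and number the nodes of each branch $1,2,\dots$ outward. On each branch, take the matrices of Lemma 1 for its length, put $y_i=X_i(1)$, and set

$$W_{ij}=\frac{K_{ij}y_j}{M_{ii}y_i},\qquad W_{10}=\frac1{M_{11}y_1},\qquad W_{01}=\sigma y_1,\qquad \pi_i=\sigma M_{ii}y_i^2.\tag{7}$$

At the center set $W_{00}=\pi_0=1$. By Lemma 1(ii), $|y_i|\ge1$.

*Theorem 1.* Consider a generic star in which every branch length occurs at least twice, such as a TFS network with $n_1,n_2\ge2$. Let $m$ be the largest length. The matrix (7) is deadbeat and $\tau(W)=\tau(\mathcal G)=2m$. Moreover, for all $u,v,t$,

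$$|(W^t)_{uv}|\le20m^2,\qquad 1/m\le|\pi_v|\le8m,\qquad \|x(t)\|_\infty\le20m^3\|\xi\|_\infty .$$

*Proof.* The resolvent of the block of $W$ on one branch has entries $\Gamma_{ij}M_{jj}y_j/y_i$. In the Schur complement at the center, that branch therefore contributes $W_{01}\Gamma_{11}M_{11}W_{10}=\sigma\Gamma_{11}$. These contributions sum to zero, so $R_{00}=1/(\lambda-1)$.

Put $\varphi_0=\psi_0=1$, and on each branch put $\varphi_i=X_i/y_i$ and $\psi_i=\sigma M_{ii}y_iX_i$. Block inversion gives

$$R_{uv}=\frac{\varphi_u(\lambda)\psi_v(\lambda)}{\lambda-1}+\begin{cases}\Gamma_{uv}M_{vv}y_v/y_u&\text{if }u,v\text{ lie on the same branch},\\0&\text{otherwise}.\end{cases}$$

The only poles are a simple pole at $1$, with residue $\varphi_u(1)\psi_v(1)=\pi_v$, and a pole at $0$ of order at most $2m$. Hence $W^t=\mathbf 1\pi^T$ for $t\ge2m$, and $2m$ is the diameter.

By Lemma 1(iii), $\|X_i\|\le2m$ and $|M_{ii}y_i|\le2$. So $\|\varphi_u\|\le2m$, $\|\psi_v\|\le8m$ and $1/m\le|\pi_v|\le8m$. The entry $(W^t)_{uv}$ is the coefficient of $\lambda^{-t-1}$ in the expansion of $R_{uv}$ at infinity, so its absolute value is at most $16m^2+4m^2$. The last bound follows from $|x_v(0)|\le m|\xi_v|/N$. ∎

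In particular, on the path with $N=2m+1$ nodes, all scalings satisfy $|S_{vv}|<1/2$ and the average is exact after $N-1$ steps.

## IV. GENERAL NETWORKS

### A. Settling Time on a Tree

Let $W$ be deadbeat on a rooted tree. Let $\nu_v$ be the number of nonzero eigenvalues of $W[\mathcal V_v]$, counted with algebraic multiplicity. Define

$$p_v=1+\sum_{c\text{ child of }v}\nu_c,\qquad o_v=\omega(g_v),\qquad r_v=\omega(R_{vv}).$$

Counting zero roots in $g_v$ gives $o_v=p_v-\nu_v$. Likewise, $R_{vv}=\chi(\mathcal V-v)/\chi(\mathcal V)$ shows that $r_v$ is the number of nonzero eigenvalues of $W[\mathcal V-v]$. Thus $r_v\ge0$, the numbers $r_v$ do not depend on the root, and $o_\rho=r_\rho=p_\rho-1$. For $v\ne\rho$, put

$$\kappa_v=o_v+\sum_{c\text{ sibling of }v}\nu_c,$$

where the sum excludes $v$ itself. We write $a^\pm=\max(\pm a,0)$.

*Lemma 2.*

(a) $r_v=r_{\bar v}+2o_v$ for $v\ne\rho$.

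(b) $\tau(W)=\max_vr_v$.

(c) $r_x=p_x-1+\sum_{v\in[\rho,x],\,v\ne\rho}(1+\kappa_v)$ for every node $x$.

(d) If a child $c$ of $v$ has $o_c>o_v^-$, then another child $c'$ of $v$ has $o_{c'}\ge o_c$.

*Proof.* (a) Let $u=\bar v$, $A=\mathcal V_v$ and $B=\mathcal V\setminus A$. Expanding the determinant along the edge $uv$ gives

$$\lambda^{N-1}(\lambda-1)=\chi(A)\chi(B)-b_v\,\chi(A-v)\chi(B-u).$$

The last product has degree $N-2$, so it vanishes at $0$ to order less than $N-1$. The two products must therefore vanish at $0$ to the same order. For $g'=\chi(B-u)/\chi(B)$, this says $\omega(g')=-o_v$. Since $R_{vv}/R_{uu}=g_v/g'$, part (a) follows.

(b) Root the tree at $u$. Then (6) and (a) give $\omega(R_{vu})=(r_u+r_v)/2$. Now use (3).

(c) By (a) and $p_v=o_v+\nu_v$,

$$(r_v-p_v)-(r_{\bar v}-p_{\bar v})=o_v-\nu_v+p_{\bar v}=1+\kappa_v .$$

Sum along the path, starting from $r_\rho-p_\rho=-1$.

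(d) By (5), $\sum_cb_cg_c$ has a pole at $0$ of order at most $o_v^-$. A pole of higher order in one term must be cancelled by the other terms. ∎

### B. Lower Bounds

Let $H_0$ be a single node. Let $H_j$ consist of a root joined to the roots of three copies of $H_{j-1}$ and to one end of a path with $j$ nodes. For $h\ge1$, the tree $H_h$ has radius $h$, diameter $2h$ and maximum degree at most five.

*Theorem 2.* For every $h\ge1$, $\ \tau(H_h)\ge h(h+3)/2$.

*Proof.* Let $W$ be deadbeat on $H_h$. We prove the following by induction on $j$. If $v$ is the root of one of the copies of $H_j$ in the construction, then some leaf $x\in\mathcal V_v$ satisfies

$$\sum_{u\in[v,x],\,u\neq v}(1+\kappa_u)\ \ge\ \frac{j(j+3)}2-o_v^-.\tag{8}$$

For $j=0$, take $x=v$. For $j\ge1$, let $c,c',c''$ be the roots of the three copies of $H_{j-1}$ below $v$, where $o_c$ is the largest of their three orders. Let $z$ be the first node of the attached path.

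We have $\nu_{c'}=p_{c'}-o_{c'}\ge-o_c$ and $\nu_{c'}\ge0$. Hence $\nu_{c'}\ge o_c^-$, and likewise $\nu_{c''}\ge o_c^-$.

Since $\chi(\mathcal V_z)$ and $\chi(\mathcal V_z-z)$ are coprime, $0$ is a root of $\chi(\mathcal V_z)$ of multiplicity $o_z^+$. Thus $\nu_z=j-o_z^+$. By Lemma 2(d), $o_z^+\le\max(o_v^-,o_c^+)\le o_v^-+o_c^+$. Therefore

$$\kappa_c=o_c+\nu_{c'}+\nu_{c''}+\nu_z\ \ge\ o_c+2o_c^-+j-o_v^--o_c^+\ =\ j+o_c^--o_v^-.$$

Adding $1+\kappa_c$ to inequality (8) for $c$ gives (8) for $v$.

At the root, $o_\rho=r_\rho\ge0$. Lemma 2(b) and (c) now give $\tau(W)\ge r_x\ge h(h+3)/2$. ∎

The tree $H_h$ has exponentially many nodes. A superlinear bound already holds on trees of quadratic size. Let $C_{k,m}$ be a path $v_1,\dots,v_k$ with a branch of length $m$ attached to each $v_i$.

*Theorem 3.* For $k,m\ge1$, $\ \tau(C_{k,m})\ge m\sqrt{k/6}$. In particular, for $m\ge2$ the tree $C_{m,m}$ has $m^2+m$ nodes, diameter $3m-1$ and $\tau\ge m^{3/2}/\sqrt6$.

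*Proof.* Let $W$ be deadbeat with settling time $\tau$, and let $\mu_i$ be the number of nonzero eigenvalues of its block on the $i$-th branch. By (6),

$$\tau\ge\omega(R_{v_kv_1})=k-1+\sum_i\mu_i.$$

Call $i$ *marked* if $\mu_i\ge m/2$. At most $2\tau/m$ indices are marked.

If $i$ is unmarked, root the tree at $v_i$. By coprimality, the first node $z$ of its branch has $o_z=m-\mu_i>m/2$. Lemma 2(d) and (a) then give a neighbor $v_{i'}$ with $r_{v_{i'}}>r_{v_i}+m$. Since all $r_v$ lie in $[0,\tau]$, repeating this step reaches a marked index within $\tau/m$ moves. As $\tau\ge m$, it follows that

$$k\le\frac{2\tau}m\Big(\frac{2\tau}m+1\Big)\le\frac{6\tau^2}{m^2}.\qquad∎$$

### C. Weights Attaining the Bound

We construct the functions $g_v$ from the root downward. The following notion keeps the construction from degenerating.

Let $J$ be a real tridiagonal matrix of size $d\ge1$ with nonzero off-diagonal entries. Let $\Delta_{i,j}$ be the characteristic polynomial of its block on the indices $i,\dots,j$, with $\Delta_{i,j}=1$ for an empty block. Suppose that $\Delta_{i,j}(0)\ne0$ and $\Delta_{i,j}(1)\ne0$ whenever $(i,j)\ne(1,d)$. Then, for any real $b\ne0$, we call

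$$f=b\,\Delta_{2,d}/\Delta_{1,d}$$

*regular of degree $d$*. This fraction is in lowest terms. The zero function is called regular of degree $0$. For $d\ge1$, expansion along the first row gives

$$b/f=\lambda-J_{11}-F,\tag{9}$$

where $F$ is regular of degree $d-1$. Its denominator is $\Delta_{2,d}$, so $F$ has no pole at $0$ or $1$.

*Lemma 3.* Let $F$ be regular of degree $d\ge0$ with no pole at $0$, and let $k\ge1$. Then $F+\sum_{i=1}^kc_i\lambda^{-i}$ is regular of degree $d+k$ for all $c\in\mathbf R^k$ outside the zero set of a nonzero polynomial.

The proof is in Appendix A.

*Theorem 4.* Every connected graph of radius $h\ge1$ has $\tau(\mathcal G)\le h(h+3)/2$. On every generic star, $\tau(\mathcal G)$ equals the diameter.

*Proof.* We give the construction for an arbitrary rooted tree. For the first claim, it is applied to a breadth-first spanning tree from a central node, which has height $h$. Let $\eta(v)$ be the height of the subtree at $v$.

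*Degrees.* Put $d_v=1$ at each leaf. At any other node $v$, order the children $c_1,\dots,c_q$ so that $d_{c_1}\ge\dots\ge d_{c_q}$, and define

$$k_{c_1}=d_{c_2}\ \ (k_{c_1}=0\text{ if }q=1),\qquad k_{c_i}=d_{c_i}\ \ (i\ge2),\qquad d_v=1+d_{c_1}-k_{c_1}.$$

By induction, $1\le d_v\le\eta(v)+1$.

*Functions.* We choose for each $v$ a regular function $f_v$ of degree $d_v$, with no pole at $1$ unless $v=\rho$. At the root, Lemma 3 applied to $1/(\lambda-1)$ gives $f_\rho$ with denominator $\lambda^{d_\rho-1}(\lambda-1)$. If $d_\rho=1$, take $1/(\lambda-1)$ itself.

Given $f_v$, write $f_v=b_vg_v$ with $\lambda g_v\to1$ at infinity. By (9), $1/g_v=\lambda-a_v-F_v$, where $F_v$ is regular of degree $d_v-1$ and has no pole at $0$ or $1$. At a leaf $F_v=0$. If $q=1$, put $f_{c_1}=F_v$. If $q\ge2$, put

$$f_{c_1}=F_v+U_1,\qquad f_{c_i}=U_i\ \ (i\ge2),\qquad U_i\in\operatorname{span}(\lambda^{-1},\dots,\lambda^{-k_{c_i}}),\qquad\sum_iU_i=0.$$

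The two largest of the numbers $k_{c_i}$ are equal. Hence the linear space of such tuples $(U_1,\dots,U_q)$ projects onto each of the $q$ spans. By Lemma 3, a generic tuple makes every $f_{c_i}$ regular of degree $d_{c_i}$. None of these functions has a pole at $1$. In every case,

$$1/g_v=\lambda-a_v-\sum_cb_cg_c.\tag{10}$$

*Weights.* For $v\ne\rho$, the number $g_v(1)$ is finite, and it is nonzero by regularity. Set $W_{vv}=a_v$ for all $v$, and for $v\neq\rho$ set

$$W_{v\bar v}=1/g_v(1),\qquad W_{\bar vv}=b_v\,g_v(1).$$

Comparing (10) with (5), from the leaves upward, shows that the $g_v$ are the functions of Section II-B for this $W$. Evaluating (10) at $\lambda=1$ gives $W\mathbf 1=\mathbf 1$, because $1/g_\rho$ vanishes at $1$. Equation (4) then defines a left eigenvector with no zero entry.

Write $g_v=L_v/Q_v$ in lowest terms with monic polynomials. The denominator of $F_v$ is $L_v$, so

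$$Q_{c_1}=\lambda^{k_{c_1}}L_v,\qquad Q_{c_i}=\lambda^{k_{c_i}}\quad(i\ge2).$$

Since $\chi(\mathcal V_v)=g_v^{-1}\prod_c\chi(\mathcal V_c)$, induction shows that $\chi(\mathcal V_v)$ is $Q_v$ times a power of $\lambda$. In particular $\chi(\mathcal V)=\lambda^{N-1}(\lambda-1)$, and $W$ is deadbeat.

*Settling time.* Since $L_v(0)\ne0$, we have $\nu_{c_1}=d_v-1$ and $\nu_{c_i}=0$ for $i\ge2$. Hence $p_v=d_v$ and $o_c=k_c$. Therefore

$$\kappa_{c_1}=k_{c_1}\le d_{c_1},\qquad\kappa_{c_i}=d_{c_i}+d_{c_1}-d_{c_2}\le d_{c_1}\quad(i\ge2),$$

and $d_{c_1}\le\eta(v)$. The proper ancestors of a node $x$ have distinct heights in $(\eta(x),h]$. So Lemma 2(c) gives

$$r_x\le\eta(x)+\sum_{j=\eta(x)+1}^h(1+j)\le\frac{h(h+3)}2 .$$

Lemma 2(b) proves the first claim.

For a generic star with branch lengths $m_1\ge m_2\ge\cdots$, take the center as the root. Then $r_\rho=d_\rho-1=m_1-m_2$. The first node of each branch has $o\le m_2$, and all deeper nodes have $o=0$. By Lemma 2(a), every $r_v$ is at most $m_1+m_2$, which is the diameter. ∎

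*Corollary 1.* For every $h\ge1$, the maximum of $\tau(\mathcal G)$ over connected graphs of radius $h$ is exactly $h(h+3)/2$.

## V. NUMERICAL COMPARISON

Table 1 lists the weights (7) for branches of lengths 2 and 3. The center puts weight $1$ on itself and $3\sigma$ on the first node of each branch. For the network in Fig. 1 of [2], take $\sigma=(1,-1)$ on the two long branches and $\sigma=(2,-1,-1)$ on the three short ones. All 13 nodes then hold the exact average after six steps.

| Length | Node | Inner neighbor | Self | Outer neighbor | $\pi_i/\sigma$ |
|---|---|---|---|---|---|
| 2 | 1 | 2/3 | 1/2 | −1/6 | 9/2 |
| 2 | 2 | 3/2 | −1/2 | none | −1/2 |
| 3 | 1 | 2/3 | 0 | 1/3 | 9/2 |
| 3 | 2 | 3/2 | 0 | −1/2 | 1 |
| 3 | 3 | 1 | 0 | none | −1/2 |

Table 1. Weights of Theorem 1 on short branches.

Table 2 uses the optimal convergence factors reported in [2].

| $m_1,n_1,m_2,n_2$ | Factor in [2] | Steps to reduce the error by $10^{6}$ | Steps to exact average, Theorem 1 |
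|---|---|---|---|
| (3,4,4,3) | 0.9545 | about 300 | 8 |
| (10,20,20,10) | 0.997739 | about 6,100 | 40 |
| (100,200,200,100) | 0.9999772 | about $6\times10^5$ | 400 |

Table 2. Optimal symmetric weights compared with scaled deadbeat weights.

## VI. CONCLUSION

With signed weights and one signed rescaling of the initial values, the constant memoryless iteration averages exactly in diameter time on fused stars. On general networks, the worst-case time at radius $h$ is exactly $h(h+3)/2$.

The polynomial bounds on magnitudes are proved only for the stars of Theorem 1, and even there the error may grow before it vanishes. The lower bounds apply to exact consensus and not to approximation. Whether $O(h^2)$ steps can be achieved on every network with polynomially bounded amplification remains open.

## APPENDIX A

### PROOF OF LEMMA 3

Write $a_j=J_{jj}$ and $\beta_j=J_{j,j+1}J_{j+1,j}$. For a matrix of size $n$, the recurrence

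$$\Delta_{j,n}=(\lambda-a_j)\Delta_{j+1,n}-\beta_j\Delta_{j+2,n}$$

is Euclid's algorithm with monic remainders. Conversely, suppose that the algorithm is applied to the denominator and numerator of a strictly proper rational function, and that the degree drops by one at each step, down to degree zero. It then produces such numbers $a_j$ and $\beta_j\ne0$, and these determine all the $\Delta_{i,j}$.

Let $Q$ be the monic denominator of $F$, and put $n=d+k$. Over the denominator $\lambda^kQ$, the numerator of $F+\sum_ic_i\lambda^{-i}$ is affine in $c$. If one value of $c$ gives a regular function of degree $n$, then Euclid's algorithm expresses $b$, the $a_j$ and the $\beta_j$ as rational functions of $c$ that are defined at that value. Regularity then holds wherever finitely many nonzero rational functions of $c$ are defined and nonzero. It therefore suffices to find one such $c$.

We use induction on $k$. If $n=1$, the function $1/\lambda$ is regular. Otherwise, let $f=F+\sum_{i<k}c_i\lambda^{-i}$ be regular of degree $n-1$; for $k=1$ this is $F$ itself. Write $f=b\Delta_{2,n-1}/\Delta_{1,n-1}$, where $\Delta_{1,n-1}=\lambda^{k-1}Q$. Consider

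$$f+\varepsilon\lambda^{-k}=\frac{b\lambda\Delta_{2,n-1}+\varepsilon Q}{\lambda\Delta_{1,n-1}}.$$

For $\varepsilon\ne0$ this fraction is in lowest terms, because $F$ has no pole at $0$.

At $\varepsilon=0$, Euclid's algorithm produces the monic polynomials $\lambda\Delta_{j,n-1}$ for $j=1,\dots,n$, of degrees $n,\dots,1$. For small $\varepsilon\ne0$ the same degrees occur by continuity, and the final constant remainder is nonzero by coprimality. We obtain a tridiagonal matrix $J^\varepsilon$ of size $n$ with nonzero off-diagonal entries. As $\varepsilon\to0$, its block polynomials satisfy

$$\Delta^\varepsilon_{i,j}\to\Delta_{i,j}\quad(j<n),\qquad\Delta^\varepsilon_{i,n}\to\lambda\Delta_{i,n-1}.\tag{11}$$

Fix $\mu\in\{0,1\}$ and a small $\varepsilon\neq0$. By (11), $\Delta^\varepsilon_{i,j}(\mu)\ne0$ whenever $j<n$ and $(i,j)\ne(1,n-1)$. It remains to treat $\Delta^\varepsilon_{1,n-1}$, and $\Delta^\varepsilon_{i,n}$ for $i\ge2$. Note that $\Delta^\varepsilon_{1,n}=\lambda\Delta_{1,n-1}$ does not depend on $\varepsilon$.

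If $\mu\Delta_{1,n-1}(\mu)\ne0$, then the remaining polynomials have nonzero limits at $\mu$ by (11), and we are done.

Otherwise $\mu$ is an eigenvalue of $J^\varepsilon$. Solving for the eigenvector from the first row shows that its $i$-th entry is a nonzero multiple of $\Delta^\varepsilon_{1,i-1}(\mu)$. Solving from the last row shows that it is also a nonzero multiple of $\Delta^\varepsilon_{i+1,n}(\mu)$. So these two numbers vanish together.

For $i=n$ the second number is $1$, so $\Delta^\varepsilon_{1,n-1}(\mu)\ne0$. For $i<n$ the first number is already known to be nonzero, so $\Delta^\varepsilon_{i+1,n}(\mu)\ne0$. Hence $f+\varepsilon\lambda^{-k}$ is regular of degree $n$. ∎
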